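# Total variation universality of sample canonical correlations for high dimensional data with dependent coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence tests based on sample canonical correlations are calibrated by the Jacobi ensemble, their exact null law for Gaussian data. We prove that the joint null law of all sample canonical correlations approaches this ensemble in total variation, when both dimensions are proportional to and smaller than the sample size $n$. The coordinates of each vector may be dependent, and no moment has to match its Gaussian value. We assume that one sample is exchangeable, that one sample has an additive Gaussian component of relative variance at least $n^{-\delta}$, and that both hat matrices are entrywise within about $n^{-1/2+\delta}$ of multiples of the identity. Here $\delta>0$ is a small absolute constant. Under these conditions every test based on the canonical correlations has asymptotically its Gaussian size, uniformly over all such tests. The proof combines a four moment theorem for random permutations with a lemma that converts the comparison of linear spectral statistics into a comparison in total variation.

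## 1. Introduction

Canonical correlation analysis (CCA) is often applied to two groups of variables whose sizes are comparable to the number of observations. Given $n$ observations of $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$, stored as the columns of $X$ and $Y$, the first task is to test

$$\mathbb H_0:\ \mathbf x\text{ and }\mathbf y\text{ are independent.}$$

Put $N=n-1$, $\mathcal E=\mathbf 1^\perp\subset\mathbb R^n$ and $J=I-\mathbf 1\mathbf 1^T/n$. The hat matrices $P_x$ and $P_y$ are the orthogonal projections onto the row spaces of $XJ$ and $YJ$. The sample canonical correlations are the cosines of the principal angles between these spaces. When the ranks are $p$ and $q$, some correlations may be forced to equal one. There remain $d=\min(p,q,N-p,N-q)$ angles $\theta_1\le\dots\le\theta_d$, and we write $\lambda_a=\cos^2\theta_a$. For independent Gaussian samples, $\lambda$ has the Jacobi law $\mathcal J_n$, with density proportional to

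$$\prod_a\lambda_a^{(d_0-1)/2}(1-\lambda_a)^{(d_1-1)/2}\prod_{a<b}|\lambda_a-\lambda_b|,\qquad d_0=|p-q|,\quad d_1=|N-p-q|. \tag{1.1}$$

The question is how far (1.1) can be trusted for other data. Yang and Pan [21] proved a central limit theorem for the statistics $\sum_a\phi(\lambda_a)$, computed from uncentered data. They assumed an independent component model, in which each vector is a linear image of i.i.d. variables, and required a fourth moment equal to three. Their Remark 3 notes that this moment condition may be placed on either sample. This suggests that the error in (1.1) is a product of two departures from normality, one from each sample. If so, it may be negligible even when neither sample is close to Gaussian.

We show that this is the case for the whole joint law. Under the conditions of Section 2, the total variation distance from $\mathcal J_n$ tends to zero. Independent coordinates are not required, and one of the two samples may be discrete or even deterministic.

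Earlier work treats particular statistics. Wachter [19] found the limiting spectral distribution for Gaussian data, and Johnstone [13] the Tracy–Widom law of the largest root. Han, Pan and Yang [12] and F. Yang [20] extended the latter to independent component models, and [20] also proves a local law. Finite rank alternatives are studied in [4, 14]; see [5] for a survey. Within the independent component model, [20, 21] need fewer moments than we do and no smoothness. It is also known that random signs and permutations of delocalized matrices imitate Haar rotations at the level of laws of large numbers [1, 9]. Here we need this at the level of fluctuations, for unsigned permutations and for words whose length is a power of $n$.

The proof has two main steps.

1. A random transposition is the reflection in a random vector $(e_k-e_l)/\sqrt2$. This vector has exactly the same second and fourth moments as a mixture of a uniform direction and a vertex of a regular simplex. Reflections drawn from the mixture drive a permutation to a Haar rotation, so the two can be compared one reflection at a time.
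2. The Gaussian component contains a small random rotation. After averaging over that rotation, any bounded function of the angles becomes, on typical configurations, almost a Lipschitz function of a few linear statistics.

The first step follows the replacement principle of [7, 18] and the self-consistent comparison of [15]. Its moment identity is a cubature formula of the classical kind collected in [17]. The second step uses the Daleckii–Krein principle that matrix derivatives are divided differences. No local law is needed.

Section 2 states the results and Section 3 applies them. Appendices A and B contain the proofs.

## 2. Methodology and theory

**Assumption 1.** $c_*\le p/n,\ q/n\le1-c_*$ for a fixed $c_*>0$.

**Assumption 2.** $X$ and $Y$ are independent, and at least one of them has exchangeable columns.

**Assumption 3.** $X=X_0+\Gamma^{1/2}G$, where $\Gamma$ is positive definite and $G$ has i.i.d. standard normal entries and is independent of $(X_0,\Gamma)$.

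We regard operators on $\mathcal E$ as $n\times n$ matrices that annihilate $\mathbf 1$. For a symmetric one, define the coherence

$$\operatorname{coh}(A)=\sqrt n\,\max_{i,j}\Big|A_{ij}-\frac{\operatorname{tr}A}{N}J_{ij}\Big|.$$

A uniformly random projection has coherence $O(\sqrt{\log n})$ with high probability. Let $\hat\Sigma_{xx}=XJX^T/n$. Throughout, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

**Theorem 2.1.** *There is an absolute constant $\delta>0$ with the following property. Suppose that Assumptions 1–3 hold, and let $\mathcal G$ be the event that*

$$\operatorname{rank}P_y=q,\qquad \operatorname{coh}(P_x)\le n^\delta,\qquad \operatorname{coh}(P_y)\le n^\delta,\qquad \hat\Sigma_{xx}\preceq n^\delta\Gamma .$$

*Define $\lambda$ arbitrarily when $\operatorname{rank}P_y<q$. Then, with $C$ depending only on $c_*$,*

$$d_{TV}\big(\mathcal L(\lambda_1,\dots,\lambda_d),\,\mathcal J_n\big)\le C\big(n^{-1/20}+\mathbb P(\mathcal G^c)\big).$$

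The coherence conditions follow from concentration of quadratic forms. Call a sequence of random vectors with nonsingular covariance *regular* if the standardized vectors $\mathbf z$ satisfy

$$\big(\mathbb E|\mathbf z^TA\mathbf z-\operatorname{tr}A|^r\big)^{1/r}\le C_r\|A\|_F \tag{2.1}$$

for all $r\ge1$ and all symmetric $A$, with $C_r$ independent of $n$. This holds if $\mathbf z$ has independent coordinates with uniformly bounded moments of each order. It also holds if $\mathbf z$ satisfies a Poincaré inequality with a bounded constant, whatever the dependence among its coordinates.

**Theorem 2.2.** *Under Assumption 1, let $X$ and $Y$ be independent i.i.d. samples of regular vectors $\mathbf x$ and $\mathbf y$. Suppose that one of the following holds.*

*(a) $\mathbf x=\mathbf x_0+\mathbf g$, where $\mathbf g\sim N(0,\Gamma)$ is independent of $\mathbf x_0$ and $\operatorname{Cov}(\mathbf x)\preceq n^{\delta/2}\Gamma$.*

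*(b) $\mathbf x$ is an invertible affine image of i.i.d. variables with a fixed smooth positive density $\rho$. This density has all moments, and $\int|\rho^{(k)}/\rho|^r\rho<\infty$ for all $k,r\ge1$.*

*Then $d_{TV}(\mathcal L(\lambda),\mathcal J_n)\to0$.*

The next result is the first step of the proof. It needs no Gaussian component. Let $\Pi$ be a uniform permutation matrix and $U$ a Haar orthogonal transformation of $\mathcal E$. For projections $P,Q$ on $\mathcal E$ of ranks $p,q$, put

$$t_k(P,Q)=\operatorname{tr}\big[\big((2P-J)(2Q-J)\big)^k\big]=2\sum_a\cos(2k\theta_a)+d_1+(-1)^kd_0. \tag{2.2}$$

**Theorem 2.3.** *Under Assumption 1, let $K\ge\log^2n$ be an integer, and let $P,Q$ be deterministic with coherence at most $K$. Write $t=(t_1,\dots,t_K)$. If $g:\mathbb R^K\to\mathbb R$ and its partial derivatives up to order three are bounded by one, then*

$$\big|\mathbb Eg\big(t(P,\Pi Q\Pi^T)\big)-\mathbb Eg\big(t(P,UQU^T)\big)\big|\le CK^{C_0}n^{-1/2},$$

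*where $C_0$ is absolute and $C$ depends only on $c_*$.*

**Remark 1.** Expand $\phi(\cos^2\theta)$ in a Fourier series and take $K=\lceil n^\delta\rceil$. Theorem 2.3 then shows that $\sum_a\phi(\lambda_a)$ has the same limiting fluctuations as for Gaussian data, for every fixed $\phi\in C^\infty[0,1]$. This uses Assumptions 1–2 and the rank and coherence conditions, but not Assumption 3.

**Remark 2.** Some smoothness is necessary in Theorem 2.1, since the distance equals one when both samples are discrete. The coherence conditions also have a visible role. The diagonal part of $\operatorname{tr}(P\Pi Q\Pi^T)$ has variance $(n-1)^{-1}\sum_i(P_{ii}-p/n)^2\sum_i(Q_{ii}-q/n)^2$. This is of order $n$ when both sets of leverages vary at order one, whereas the trace has bounded variance under $\mathcal J_n$. We have not optimized $\delta$ or the exponent $1/20$.

## 3. Applications of CCA

### 3.1. Test statistics

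Under Theorem 2.2, the size of every test that is a function of $\lambda$ differs from its Gaussian size by $o(1)$, uniformly over tests. This covers Pillai's trace, Roy's largest root and the likelihood ratio tests of [14]. It covers Wilks' statistic up to the boundary $p+q=N$, where its test function is singular at the edge of the spectrum. It also covers statistics based on gaps, and statistics whose test function is selected after inspecting the canonical correlations.

### 3.2. Multivariate regression test

Let $Y$ be a fixed design with $\operatorname{rank}P_y=q$ and $\operatorname{coh}(P_y)\le n^\delta$. Let the responses $X$ have i.i.d. regular errors satisfying (a) or (b) of Theorem 2.2. When all slopes vanish, Theorem 2.1 and the argument of Section B.5 apply. Under Assumption 1, every test based on the roots of the overall regression problem therefore has asymptotically its normal theory size.

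### 3.3. Testing for cointegration

The cointegration test of [21] correlates the even and the odd increments of a vector time series. Under its null hypothesis these are independent i.i.d. samples with $p=q$. Assumption 1 allows equal dimensions, so the centered version of that test is covered when the innovations satisfy the hypotheses of Theorem 2.2.

These results concern the null distribution of the unregularized correlations. We make no claim about power or about ridge regularization.

## Appendix A. Proof of Theorem 2.3

In both appendices $n$ is large, and $c,C>0$ depend only on $c_*$ unless indicated. In $n^C$ and $K^C$ the exponent is absolute.

After replacing $K$ by $2K$, it suffices to treat the traces with $k\le K/2$. We may assume $K\le n^{1/100}$, since otherwise the bound is trivial for large $C_0$. Put

$$M=nK^2,\qquad \beta=K^9n^{-1/2},\qquad R_x=I-2xx^T .$$

The letters $S=2P-J$ and $T=2Q-J$ denote symmetric involutions of $\mathcal E$, with $P,Q$ of ranks $p,q$. A *word* $W$ is a nonempty alternating product of $S$ and $T$. Let $\omega_W=N^{-1}\mathbb E\operatorname{tr}W(S',T')$, where $S',T'$ are independent Haar conjugates of $S,T$ on $\mathcal E$.

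### A.1. A moment identity

Let $\mathcal I\subset\{1,\dots,n\}$ have size $\nu\ge n-2K$. Let $\mathcal E_{\mathcal I}$ be the space of vectors that are supported on $\mathcal I$ and sum to zero, with projection $J_{\mathcal I}$. Put $f_k=J_{\mathcal I}e_k/|J_{\mathcal I}e_k|$ for $k\in\mathcal I$, so that $|f_k-e_k|\le Cn^{-1/2}$. Define two laws on the unit sphere of $\mathcal E_{\mathcal I}$:

- $\mu_0$ is the law of $(e_k-e_l)/\sqrt2$, for a uniform pair $k\ne l$ in $\mathcal I$;
- $\mu_1$ picks a uniform $f_k$ with probability $\frac{\nu-1}{2\nu}$, and a uniform point of the sphere with probability $\frac{\nu+1}{2\nu}$.

**Lemma A.1.** *Every polynomial of degree at most two in $xx^T$ has the same mean under $\mu_0$ and $\mu_1$.*

*Proof.* For $z\in\mathcal E_{\mathcal I}$,

$$\int(z^Tx)^4d\mu_0=\frac{2\nu\sum_kz_k^4+6|z|^4}{4\nu(\nu-1)}=\frac{\nu-1}{2\nu}\cdot\frac{\nu\sum_kz_k^4}{(\nu-1)^2}+\frac{\nu+1}{2\nu}\cdot\frac{3|z|^4}{(\nu-1)(\nu+1)}=\int(z^Tx)^4d\mu_1 .$$

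Polarization gives all fourth moments, and $|x|=1$ then gives the second moments. ∎

### A.2. An interpolating chain

Let $O_\ell=R_{x_\ell}\cdots R_{x_1}$ with $x_1,x_2,\dots$ i.i.d. from $\mu_1$. Let $\Pi_{\mathcal I}$ be an independent uniform permutation of $\mathcal I$, and set

$$T_\ell=\Pi_{\mathcal I}O_\ell TO_\ell^T\Pi_{\mathcal I}^T .$$

Let $T_\infty$ be the conjugate of $T$ by a Haar element of $O(\mathcal E_{\mathcal I})$, extended by the identity on $\mathcal E_{\mathcal I}^\perp$. Under $\mu_0$ the matrix $R_x$ is a transposition, and $\mu_1$ is permutation invariant. Hence, for $x$ independent of $T_\ell$,

$$R_xT_\ell R_x\overset d=T_\ell\ \text{ if }x\sim\mu_0,\qquad R_xT_\ell R_x\overset d=T_{\ell+1}\ \text{ if }x\sim\mu_1. \tag{A.1}$$

**Lemma A.2.** *(a) If $\Phi$ is $L$-Lipschitz in the Frobenius norm, then $|\mathbb E\Phi(T_M)-\mathbb E\Phi(T_\infty)|\le CL\sqrt n\,e^{-K^2/2}$.*

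*(b) For $\ell\le M$, we have $\mathbb P(\operatorname{coh}(T_\ell)>\operatorname{coh}(T)+K^3)\le n^Ce^{-cK^2}$.*

*Proof.* (a) We use an infinitesimal coupling, as in [16]. Let $A$ be antisymmetric on $\mathcal E_{\mathcal I}$. For uniform $x$, the substitution $x\mapsto e^{uA/2}x$ preserves the law of $x$. It turns $R_xe^{uA}$ into $e^{uA/2}e^{uR_xAR_x/2}R_x$. Thus an infinitesimal rotation $A$ before the step becomes $A'=(A+R_xAR_x)/2$ after it, and

$$\mathbb E\|A'\|_F^2=\|A\|_F^2-2\mathbb E|Ax|^2=\Big(1-\frac2{\nu-1}\Big)\|A\|_F^2 .$$

The steps with $x=f_k$ are isometries. So one step of the chain contracts the supremum of the derivatives along rotations by the factor $1-1/(2n)$.

The $O(\mathcal E_{\mathcal I})$-orbit of $T$ equals its $SO(\mathcal E_{\mathcal I})$-orbit, because $T$ has an eigenvector in $\mathcal E_{\mathcal I}$ and commutes with the corresponding reflection. Every element of $SO(\mathcal E_{\mathcal I})$ is $e^A$ with $\|A\|_F\le\pi\sqrt n$. The uniform law on the orbit is stationary, and (a) follows.

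(b) Permutations preserve coherence. Fix $i,j$, and let $D=O_\ell(T-N^{-1}(\operatorname{tr}T)J)O_\ell^T$ and $y_\ell=D_{ij}$. If the next reflection is $R_x$, then

$$y_{\ell+1}-y_\ell=-2x_i(Dx)_j-2x_j(Dx)_i+4x_ix_j\,x^TDx .$$

Condition on which of the following three types each step has.

1. If $x=f_i$ or $x=f_j$, then $R_x$ is within $Cn^{-1/2}$ of a coordinate sign change. So $y_{\ell+1}=\pm y_\ell+O(n^{-1/2})$, with the plus sign exactly when $i=j$.
2. If $x$ is another $f_k$, then $x_i,x_j=O(1/n)$. The increment is $O(1/n)$. Its conditional mean is $O(n^{-3/2})$, because $\sum_kf_kf_k^T\preceq2I$.
3. If $x$ is uniform, the increment is subexponential with scale $C/n$. Since $\operatorname{tr}(J_{\mathcal I}D)=O(K)$, its conditional mean is $-2(\nu-1)^{-1}(1_{i\in\mathcal I}+1_{j\in\mathcal I})y_\ell+O(n^{-3/2})$.

Thus $y_{\ell+1}$ equals $a_\ell y_\ell$, plus a martingale difference of scale $C/n$, plus the stated error. Given the types, the $a_\ell\in[-1,1]$ are deterministic. Outside probability $e^{-K^2}$ there are at most $CK^2$ steps of the first type, and the errors total at most $CK^2n^{-1/2}$. Bernstein's inequality bounds the weighted martingale by $K^2n^{-1/2}$ outside probability $2e^{-cK^2}$. A union bound over $i,j$ finishes the proof. ∎

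**Lemma A.3.** *Suppose that $\operatorname{coh}(S),\operatorname{coh}(T)\le K^5$, that $i,j\notin\mathcal I$, and that $W$ has length at most $K$. Then*

$$\mathbb P\big(|W(S,T_\infty)_{ij}-\omega_W\delta_{ij}|>\beta/2\big)\le n^Ce^{-cK^2}.$$

*Proof.* The space $\mathcal F=\mathcal E\ominus\mathcal E_{\mathcal I}$ is spanned by the almost orthonormal vectors $Je_l$, $l\notin\mathcal I$. So the compression $A_S$ of $S$ to $\mathcal F$ is within $CK^6n^{-1/2}$ of $N^{-1}(\operatorname{tr}S)I$ in the Frobenius norm. In particular $\|A_S\|\le1-c$.

By polar decomposition of its off-diagonal block, a symmetric involution with such a compression $A$ is conjugate under $O(\mathcal E_{\mathcal I})$ to

$$S(A)=\begin{pmatrix}A&\sqrt{I-A^2}\\ \sqrt{I-A^2}&-A\end{pmatrix}\oplus S_0 .$$

Here $S_0$ is a fixed diagonal sign matrix determined by $\operatorname{tr}S$. The map $A\mapsto S(A)$ is $C$-Lipschitz on $\|A\|\le1-c$. Define $A_T$ and $T(A)$ in the same way.

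Let $O$ be Haar on $O(\mathcal E_{\mathcal I})$ and consider $W(S(A),OT(A')O^T)_{ij}$. Since $Je_i,Je_j\in\mathcal F$, at $(A,A')=(A_S,A_T)$ this has the law of $W(S,T_\infty)_{ij}$. At the independent random point $(A_{S'},A_{T'})$ it has the law of $W(S',T')_{ij}$.

By concentration on the special orthogonal group, $S'$ and $T'$ have coherence at most $K$ outside probability $n^Ce^{-cK^2}$. The two entries then differ by at most $CK^7n^{-1/2}$. Finally, $W(S',T')_{ij}$ has mean $\omega_WJ_{ij}$ and is a $CK$-Lipschitz function of two Haar rotations. It is within $K^2n^{-1/2}$ of its mean outside probability $2e^{-cK^2}$. ∎

### A.3. Entries of words

**Proposition A.4.** *Let $0\le k\le K$. Suppose that $|\mathcal I|\ge n-2(K-k)$ and $\operatorname{coh}(S),\operatorname{coh}(T)\le(K-k+2)K^3$. For every word $W$ of length at most $k$ and all $i,j$,*

$$\mathbb P\big(|W(S,\Pi_{\mathcal I}T\Pi_{\mathcal I}^T)_{ij}-\omega_W\delta_{ij}|>\beta\big)\le n^{Ck}e^{-cK^2}.$$

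Since $K\ge\log^2n$, the right side is smaller than every negative power of $n$.

*Proof.* Let $\pi_k$ be the supremum of the left side over all admissible data, with $\pi_0=0$. We show by induction that

$$\pi_k\le n^C(\pi_{k-1}+e^{-cK^2}), \tag{A.2}$$

with constants independent of $k$.

Fix $i,j$ and a word $W=L_1\cdots L_r$ with $r\le k$. Put $\mathcal I'=\mathcal I\setminus\{i,j\}$. Multiplying $\Pi_{\mathcal I}$ by an independent uniform permutation of $\mathcal I'$ does not change its law. We may therefore condition on $\Pi_{\mathcal I}$ and run the chain of Section A.2 on $\mathcal I'$, starting from $\Pi_{\mathcal I}T\Pi_{\mathcal I}^T$. Let $\xi_\ell=W(S,T_\ell)_{ij}-\omega_W\delta_{ij}$. We must bound $\mathbb P(|\xi_0|>\beta)$.

*The good event.* Let $x\sim\mu_0$ or $x\sim\mu_1$ be independent of $T_\ell$. Call $(T_\ell,x)$ good if every word $V=V(S,T_\ell)$ of length less than $k$ satisfies

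$$|e_i^TVx|+|x^TVe_j|+|x^TVx-\omega_V|\le C\beta. \tag{A.3}$$

By Lemma A.2(b), the induction hypothesis applies conditionally on $O_\ell$, outside probability $n^Ce^{-cK^2}$. It bounds all entries of all such $V$. This gives (A.3) when $x$ is a normalized difference of coordinate vectors or a simplex vertex, because $i,j\notin\mathcal I'$. For uniform $x$, use concentration on the sphere and the fact that $x^TVx$ has the same mean as under $\mu_0$. So the good event fails with probability at most $n^C(\pi_{k-1}+e^{-cK^2})$.

*One reflection.* The matrix $R_x$ fixes $e_i$ and $e_j$. Replacing $T_\ell$ by $R_xT_\ell R_x$ therefore turns $W_{ij}$ into $e_i^TL_1R_xL_2\cdots R_xL_re_j$. Expanding the reflections shows that the change is

$$\Delta=-2u^TBv,\qquad B=(I+2H)^{-1}, \tag{A.4}$$

where, for $1\le a,b<r$,

$$u_a=e_i^TL_1\cdots L_ax,\qquad v_b=x^TL_{b+1}\cdots L_re_j,\qquad H_{ab}=1_{a<b}\,x^TL_{a+1}\cdots L_bx .$$

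The same expansion gives $B_{ab}=-2x^TL_{a+1}R_x\cdots R_xL_bx$ for $a<b$. Hence $\|B\|\le2K$ always.

Let $\bar H$ be the deterministic matrix obtained from $H$ by replacing each $x^TVx$ with $\omega_V$, and put $\bar B=(I+2\bar H)^{-1}$. On the good event $\|H-\bar H\|\le CK\beta$. That event has positive probability, so $\|\bar B\|\le4K$. Define

$$\Delta_1=-2u^T\bar Bv,\qquad \Delta_2=4u^T\bar B(H-\bar H)\bar Bv .$$

These have degrees at most one and two in $xx^T$. On the good event, the resolvent identity gives

$$|\Delta|+|\Delta_1|\le CK^2\beta^2,\qquad|\Delta-\Delta_1|\le CK^4\beta^3,\qquad|\Delta-\Delta_1-\Delta_2|\le CK^6\beta^4. \tag{A.5}$$

*Comparison.* Let

$$h(z)=\frac{\cosh(K^2z/\beta)}{\cosh(K^2z/\beta)+e^{K^2}} .$$

Then $h\ge1/3$ on $|z|\ge\beta$, and $h\le e^{-K^2/2}$ on $|z|\le\beta/2$. Also $|h^{(a)}|\le C(K^2/\beta)^ah$ for $a\le3$. By (A.5), on the good event,

$$h(\xi_\ell+\Delta)=h(\xi_\ell)+h'(\xi_\ell)(\Delta_1+\Delta_2)+\tfrac12h''(\xi_\ell)\Delta_1^2+O\big(K^{12}\beta^3h(\xi_\ell)\big).$$

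Off that event all terms are at most $n^C$. The explicit terms on the right have the same mean under $\mu_0$ and $\mu_1$, by Lemma A.1. Moreover $MK^{12}\beta^3=K^{41}n^{-1/2}\to0$. Thus (A.1) yields

$$|\mathbb Eh(\xi_{\ell+1})-\mathbb Eh(\xi_\ell)|\le M^{-1}\mathbb Eh(\xi_\ell)+n^C(\pi_{k-1}+e^{-cK^2}).$$

Iterating gives $\mathbb Eh(\xi_0)\le C\,\mathbb Eh(\xi_M)+n^C(\pi_{k-1}+e^{-cK^2})$. Lemmas A.2(a) and A.3 give $\mathbb Eh(\xi_M)\le n^Ce^{-cK^2}$. This proves (A.2). ∎

### A.4. Traces

Run the chain with $\mathcal I=\{1,\dots,n\}$. For $2k\le K$, write $(ST_\ell)^k=L_1\cdots L_{2k}$. A reflection turns its trace into $\operatorname{tr}(L_1R_x\cdots L_{2k}R_x)$. As in (A.4), the trace changes by

$$-2\sum_{1\le a\le b\le2k}\big[(I+2H)^{-1}\big]_{ab}H'_{ab},\qquad H'_{ab}=x^TL_{b+1}\cdots L_{2k}L_1\cdots L_ax .$$

Given $T_\ell$, the new value of $g(t)$ is therefore a function of the quadratic forms $x^TVx$, for words $V$ of length at most $K$. By Lemma A.2(b) and Proposition A.4, these forms are all within $C\beta$ of the numbers $\omega_V$. This holds under both $\mu_0$ and $\mu_1$, outside an event of superpolynomially small probability.

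In that neighborhood of $(\omega_V)$ we have $\|(I+2H)^{-1}\|\le8K$. So the derivatives of this function up to order three are at most $K^C$. Its second order Taylor polynomial at $(\omega_V)$ has degree at most two in $xx^T$. Lemma A.1 and (A.1) now show that one step of the chain changes $\mathbb Eg(t)$ by at most $CK^C\beta^3$. Summing over $M$ steps and applying Lemma A.2(a) proves Theorem 2.3. ∎

## Appendix B. Proofs of Theorems 2.1 and 2.2

Fix a small $\delta>0$ and put

$$s=n^{-2\delta},\qquad m=\lceil s^{-4}\rceil,\qquad\varepsilon=m^{-20},\qquad K=\varepsilon^{-6}.$$

Identify $\mathcal E$ with $\mathbb R^N$ and write $a\wedge b=ab^T-ba^T$. Give the antisymmetric matrices the inner product for which $a\wedge b$ has norm one when $a,b$ are orthonormal. On $SO(N)$ let $\mathcal D=(2N)^{-1}\sum_A\partial_A^2$, where $A$ runs over an orthonormal basis and $\partial_A$ is the derivative along the rotation $e^{uA}$. This operator is bi-invariant. Let $O$ be distributed according to the heat kernel of $e^{s\mathcal D}$ at the identity.

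### B.1. Extracting a rotation

**Lemma B.1.** *On a suitable probability space there is a rank $p$ projection $\tilde P$ such that $\tilde P$, $O$ and $Y$ are independent and*

$$\mathbb P(P_x\ne O^T\tilde PO)+\mathbb P\big(\operatorname{coh}(\tilde P)>4n^\delta\big)\le C\big(\mathbb P(\mathcal G^c)+e^{-n}\big).$$

*Proof.* Regard $Z_0=\Gamma^{-1/2}X_0J$ as a $p\times N$ matrix. Then $P_x$ is distributed as the projection onto the row space of $Z_1$, where $Z_u$ is a matrix Brownian motion started at $Z_0$. Outside probability $\mathbb P(\mathcal G^c)+Ce^{-n}$, this motion remains up to time one in

$$\mathcal O=\{Z:\|Z\|^2<9n^{1+\delta}\}.$$

Let $\mathcal D$ act on functions of $Z$ through right multiplication. Its symbol at a covector $\xi$ is at most $\|Z\|^2\|\xi\|_F^2/N$. So $\frac12\Delta-s\mathcal D$, with $\Delta$ the Euclidean Laplacian, is uniformly elliptic on $\mathcal O$ and has smooth coefficients. Let $\tilde Z_u$ be the diffusion with this generator, started at $Z_0$ and stopped on leaving $\mathcal O$. Let $O_u$ be an independent diffusion on $SO(N)$ with generator $s\mathcal D$, started at the identity.

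The operators $\Delta$ and $\mathcal D$ and the domain $\mathcal O$ are invariant under right multiplication by rotations. Hence $\tilde Z_uO_u$ has generator $(\frac12\Delta-s\mathcal D)+s\mathcal D=\frac12\Delta$ until it leaves $\mathcal O$, and we may identify it with $Z_u$ up to that time. Take $O=O_1$, and let $\tilde P$ project onto the row space of $\tilde Z_1$. If the process has stopped, let $\tilde P$ be any fixed projection of rank $p$. This bounds the first probability.

Under conjugation, $\mathcal DP=-(P-(p/N)J)$. So, given $\tilde P$, an entry of $O^T\tilde PO-(p/N)J$ has mean $e^{-s}$ times the same entry of $\tilde P-(p/N)J$. By Itô's formula its variance is at most $Cs/n$. Apply Chebyshev's inequality to the largest entry. Whenever $\operatorname{coh}(\tilde P)>4n^\delta$, we get $\operatorname{coh}(O^T\tilde PO)>n^\delta$ with conditional probability at least $1/2$. This bounds the second probability. ∎

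### B.2. Location of the angles

Write $p/N=\sin^2\alpha$ and $q/N=\sin^2\alpha'$ with $\alpha,\alpha'\in(0,\pi/2)$, and put $\lambda_\pm=\sin^2(\alpha\pm\alpha')$. Then $\lambda_+-\lambda_-\ge c$. The Wachter measure of mass $d$ is

$$\frac N{2\pi}\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{\lambda(1-\lambda)}\,d\lambda\quad\text{on }[\lambda_-,\lambda_+]. \tag{B.1}$$

In the variable $\theta$ its density is at most $N/\pi$, and every subinterval of its support of length $h$ has mass at least $cnh^2$. Let $\gamma_1\le\dots\le\gamma_d$ be its quantiles in that variable, and put

$$\Omega_\varepsilon=\{\theta\in\mathbb R^d:\max_a|\theta_a-\gamma_a|\le\varepsilon\}.$$

**Lemma B.2.** *Let $\operatorname{coh}(P),\operatorname{coh}(Q)\le K$. For $\delta$ small enough, the angles of each of the pairs $(P,UQU^T)$ and $(P,\Pi Q\Pi^T)$ lie in $\Omega_\varepsilon$ outside probability $K^Cn^{-1/2}$.*

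*Proof.* *The Haar pair.* This case is standard. We give the argument because the support may touch $0$ or $1$. Let $\mathsf g(z)=\sum_a(z-\lambda_a)^{-1}$, with $z$ bounded and $\eta=\operatorname{Im}z>0$. Integration by parts in (1.1) along the field $\lambda(1-\lambda)/(z-\lambda)$ gives

$$\mathbb E\big[z(1-z)\mathsf g^2+(d_0-(d_0+d_1)z)\mathsf g+d(N-d)\big]=O(n\eta^{-2}).$$

The Poincaré inequality on $SO(N)$ gives $\operatorname{Var}\mathsf g\le C\eta^{-4}$. The quadratic has discriminant $N^2(z-\lambda_-)(z-\lambda_+)$, and its root asymptotic to $d/z$ is the transform of (B.1). By continuity from large $|z|$, the mean $\mathbb E\mathsf g$ is within $C\eta^{-4}$ of that root for $\eta\ge n^{-1/10}$.

Bai's inequality [2, Theorem B.14] bounds the distance between distribution functions in terms of their transforms. It shows that the mean counting function is within $n^{1-c_0}$ of that of (B.1), for an absolute $c_0>0$. Each $\theta_a$ is a Lipschitz function of $U$, and so is within $n^{-1/4}$ of its mean outside probability $2e^{-c\sqrt n}$. After decreasing $c_0$, the same estimate therefore holds for the counting function itself, outside probability $1/n$.

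For the extreme angles we use Gordon's theorem [11]. A Haar subspace of codimension $k$ misses a closed subset of the sphere of Gaussian width $w<\sqrt k-1$, outside probability $Ce^{-c(\sqrt k-1-w)^2}$. Passing to both orthogonal complements if necessary, assume $p+q\le N$. For $\vartheta\le\pi/2-\alpha$, the unit vectors within angle $\vartheta$ of the range of $P$ have width at most $\sqrt N\sin(\alpha+\vartheta)+C$. Here $\sqrt k=\sqrt N\cos\alpha'$. So $\theta_1\ge\pi/2-\alpha-\alpha'-n^{-1/4}$ outside probability $Ce^{-c\sqrt n}$, and $\pi/2-\alpha-\alpha'$ is the left end of the support. Replacing $P$ by $J-P$ treats $\theta_d$.

*The permuted pair.* Take even, $\pi$-periodic functions $\psi$ with values in $[0,1]$, obtained by smoothing indicators at scale $\varepsilon^3$. We use $O(\varepsilon^{-3})$ of them to approximate the counting function on a grid. We use one more that vanishes within $\varepsilon^3$ of the support and equals one beyond distance $2\varepsilon^3$.

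Truncating their Fourier series at $K=\varepsilon^{-6}$ causes a superpolynomially small error. By (2.2), each $\sum_a\psi(\theta_a)$ is thus within $n^{-5}$ of an affine function of $t$ with bounded slopes. Apply Theorem 2.3 to smooth cutoffs of these affine functions. Outside probability $K^Cn^{-1/2}$, for both pairs, no angle is farther than $2\varepsilon^3$ from the support, and the counting function is within $Cn\varepsilon^3$ of that of (B.1). The lower bound on the mass of intervals then gives $\theta\in\Omega_\varepsilon$. ∎

### B.3. Smoothed tests depend on few linear statistics

Let $f$ be any measurable function of the angles with values in $[0,1]$, and put

$$F(P,Q)=\mathbb Ef(O^TPO,Q).$$

The law of $O$ is invariant under orthogonal conjugation, so $F$ is again a function of the angles.

The group $SO(N)$ has nonnegative Ricci curvature. The reverse Poincaré inequality [3, Theorem 4.7.2] therefore gives $\sum_A(\partial_Ae^{u\mathcal D}\phi)^2\le(N/u)e^{u\mathcal D}(\phi^2)$. The derivatives $\partial_A$ commute with $\mathcal D$. Applying the inequality $k$ times with $u=s/k$ yields

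$$\sum_{A_1,\dots,A_k}(\partial_{A_1}\cdots\partial_{A_k}F)^2\le(kN/s)^k, \tag{B.2}$$

where the derivatives rotate $Q$.

Choose orthonormal vectors $u_a,v_a$, $a\le d$. In the plane that each pair spans, let $Q$ project onto $u_a$ and $P$ onto $\cos\theta_a\,u_a+\sin\theta_a\,v_a$. On the remaining space let $P$ and $Q$ be the fixed commuting projections dictated by their ranks. This defines $F(\theta)$ as a smooth function on $\mathbb R^d$, and (B.2) gives $|\nabla F|^2\le N/s$.

Let $\mathrm{sc}$ be the semicircle probability law on $[\lambda_-,\lambda_+]$, and let $U_0,\dots,U_m$ be its orthonormal polynomials. Put

$$V_j(\lambda)=\int_{\lambda_-}^\lambda U_j,\qquad \mathsf Y_j(\theta)=\sum_aV_j(\cos^2\theta_a),\qquad \mathsf Y=(\mathsf Y_0,\dots,\mathsf Y_m).$$

The $U_j$ are rescaled Chebyshev polynomials of the second kind. Within distance $m^{-2}$ of the interval they satisfy $|U_j^{(l)}|\le C_lm^{2l+1}$.

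**Proposition B.3.** *For $\delta$ small enough and $\theta^0,\theta^1\in\Omega_\varepsilon$,*

$$|F(\theta^1)-F(\theta^0)|\le Cs^{-1/2}|\mathsf Y(\theta^1)-\mathsf Y(\theta^0)|+n^{-4}.$$

*Proof.* Put $\sigma_a=\sin\theta_a\cos\theta_a$, so that $\sigma_a^2=\lambda_a(1-\lambda_a)$, and put $\kappa=N(\lambda_+-\lambda_-)^2/4\asymp n$. By (B.1), for $\theta\in\Omega_{2\varepsilon}$,

$$\sum_a\sigma_a^2\psi(\lambda_a)=\frac\kappa4\int\psi\,d\mathrm{sc}+O\big(n\varepsilon(\|\psi\|_\infty+\|\psi'\|_\infty)\big). \tag{B.3}$$

The norms are taken over the $2\varepsilon$-neighborhood of the interval. The Jacobian $D\mathsf Y$ has entries $-2\sigma_aU_j(\lambda_a)$. Hence, for $\theta,\theta'\in\Omega_{2\varepsilon}$,

$$\|\kappa^{-1}D\mathsf Y(\theta)D\mathsf Y(\theta')^T-I\|\le Cm^5\varepsilon. \tag{B.4}$$

*Step 1: divided differences.* Suppose that the $\lambda_a$ are distinct and lie in $(0,1)$. Put $\varphi(\lambda_a)=\partial F/\partial\lambda_a$, so that $\partial F/\partial\theta_a=-2\sigma_a\varphi(\lambda_a)$.

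Take $k\ge3$ distinct indices, labeled $1,\dots,k$ cyclically. Rotate $Q$ by turning each $u_j$ toward $v_{j+1}$ through an angle $\tau_j$. These rotations act in mutually orthogonal planes. Only $k$ squared canonical correlations change. They become the eigenvalues of $EE^T$, where the nonzero entries of $E$ are

$$E_{jj}=\cos\tau_j\cos\theta_j,\qquad E_{j,j+1}=\sin\tau_j\sin\theta_{j+1}.$$

Work with Taylor series modulo $\tau_1^2,\dots,\tau_k^2$. Then $EE^T$ has diagonal entries $\lambda_j$ and cyclic off-diagonal entries $\tau_j\sigma_{j+1}$, so

$$\det(z-EE^T)\equiv\prod_j(z-\lambda_j)-2\prod_j\tau_j\sigma_j .$$

Thus $\lambda_j$ moves by $2\prod_l\tau_l\sigma_l\big/\prod_{l\ne j}(\lambda_j-\lambda_l)$. It follows that

$$\partial_{\tau_1}\cdots\partial_{\tau_k}F\big|_{\tau=0}=2\,\sigma_1\cdots\sigma_k\,\varphi[\lambda_1,\dots,\lambda_k],$$

where the brackets denote a divided difference. The generators $u_a\wedge v_b$ are orthonormal, so (B.2) gives

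$$\sum_{a_1,\dots,a_k\ \mathrm{distinct}}\sigma_{a_1}^2\cdots\sigma_{a_k}^2\,\varphi[\lambda_{a_1},\dots,\lambda_{a_k}]^2\le(kN/s)^k. \tag{B.5}$$

*Step 2: the gradient is almost polynomial.* Let $\theta\in\Omega_{2\varepsilon}$, and let $r\ge2$ be a fixed integer. Cut $[\lambda_-,\lambda_+]$ into $m$ equal intervals. By (B.3), the middle third of each has mass at least $cnm^{-3/2}$ for the measure $\sum_a\sigma_a^2\delta_{\lambda_a}$. From the $j$th middle third pick a node $z_j$ among the $\lambda_a$, independently and with probabilities proportional to $\sigma_a^2$.

Average (B.5), with $k=r+1$, over this choice. We find nodes such that, for all $j$ and all $\lambda_a\notin\{z_j,\dots,z_{j+r-1}\}$,

$$|\sigma_a|\,\big|\varphi[z_j,\dots,z_{j+r-1},\lambda_a]\big|\le b:=C_r(n/s)^{1/2}(m^{3/2}/s)^{r/2}. \tag{B.6}$$

At a node $|\sigma_a|\ge cm^{-1/2}$. So all divided differences on $r+1$ consecutive nodes are at most $C\sqrt m\,b$.

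Favard's theorem [8] states that data on any increasing sequence of nodes have an interpolant whose $r$th derivative is at most $C_r$ times the largest such divided difference. Let $h$ be this interpolant of $\varphi$. Apply Newton's formula to $\varphi-h$ at $\lambda_a$ and the $r$ nearest consecutive nodes, and use (B.6). This gives

$$|\sigma_a|\,|\varphi(\lambda_a)-h(\lambda_a)|\le C_r\sqrt m\,b\,m^{-r}.$$

By Jackson's theorem, $h$ is within $C_r\sqrt m\,b\,m^{-r}$ of a polynomial of degree $m$ on $[0,1]$. Since $m\ge s^{-4}$, this quantity is at most $C_r(nm/s)^{1/2}s^{r/2}$. It is below $n^{-7}$ once $r$ is large in terms of $\delta$. Therefore

$$\nabla F(\theta)=D\mathsf Y(\theta)^T\mathsf c+\mathsf e,\qquad|\mathsf e|\le n^{-5},\qquad|\mathsf c|\le Cs^{-1/2}. \tag{B.7}$$

The last bound follows from (B.4) and $|\nabla F|^2\le N/s$. By continuity and compactness, a representation (B.7) exists at every point of $\Omega_{2\varepsilon}$.

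*Step 3: a path on which $\mathsf Y$ is affine.* Put $\theta^u=(1-u)\theta^0+u\theta^1$. For $w\in\mathbb R^{m+1}$ with $|w|\le\varepsilon m^{-2}$, define

$$\Psi_u(w)=\kappa^{-1}\big[\mathsf Y(\theta^u+D\mathsf Y(\gamma)^Tw)-(1-u)\mathsf Y(\theta^0)-u\mathsf Y(\theta^1)\big].$$

The argument of $\mathsf Y$ stays in $\Omega_{2\varepsilon}$. By (B.4), $D\Psi_u$ is within $Cm^5\varepsilon$ of the identity. Taylor's formula gives $|\Psi_u(0)|\le Cm^4\varepsilon^2$. The contraction principle yields a unique zero $w(u)$ in the ball. It is smooth in $u$, and $w(0)=w(1)=0$.

The path $\theta(u)=\theta^u+D\mathsf Y(\gamma)^Tw(u)$ joins $\theta^0$ to $\theta^1$ and satisfies $D\mathsf Y(\theta(u))\,\theta'(u)=\mathsf Y(\theta^1)-\mathsf Y(\theta^0)$. Implicit differentiation gives $\max_a|\theta_a'(u)|\le Cm^3\varepsilon\le1$. Integrating (B.7) along the path proves the proposition. ∎

### B.4. Proof of Theorem 2.1

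Let $L=Cs^{-1/2}$ be the constant in Proposition B.3, and define

$$g_0(y)=\min\Big\{1,\ \inf_{\theta\in\Omega_\varepsilon}\big(F(\theta)+L|y-\mathsf Y(\theta)|\big)\Big\}.$$

This function is $L$-Lipschitz, takes values in $[0,1]$, and satisfies $|F-g_0(\mathsf Y)|\le n^{-4}$ on $\Omega_\varepsilon$. Convolve it with a Gaussian density of standard deviation $n^{-1/10}$. The result $g_1$ differs from $g_0$ by at most $CL\sqrt m\,n^{-1/10}$, and its partial derivatives up to order three are at most $Cn^{3/10}$.

Next, cut each $V_j$ off smoothly at distance of order $m^{-2}$ from $[\lambda_-,\lambda_+]$, and truncate the Fourier series of the resulting function of $\theta$ at $K$. By (2.2), on $\Omega_\varepsilon$ the vector $\mathsf Y$ is within $n^{-5}$ of an affine function of $t$ with slopes at most $Cm$.

Combine these approximations with Lemma B.2 and Theorem 2.3. For all $P,Q$ of coherence at most $4n^\delta\le K$,

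$$\big|\mathbb EF(P,\Pi Q\Pi^T)-\mathbb EF(P,UQU^T)\big|\le CK^C\big(n^{-1/10}+n^{3/10-1/2}\big)\le Cn^{-1/20}, \tag{B.8}$$

provided that the absolute constant $\delta$ is small enough. By Haar invariance, $\mathbb EF(P,UQU^T)=\int f\,d\mathcal J_n$.

By Assumption 2, the pairs $(P_x,P_y)$ and $(P_x,\Pi P_y\Pi^T)$ have the same distribution of angles when $\Pi$ is independent of the data. Lemma B.1 now gives

$$\mathbb Ef(P_x,P_y)=\mathbb EF(\tilde P,\Pi P_y\Pi^T)+O\big(\mathbb P(\mathcal G^c)+e^{-n}\big).$$

Apply (B.8) conditionally on $(\tilde P,P_y)$. Its hypotheses fail with probability at most $C(\mathbb P(\mathcal G^c)+e^{-n})$. All bounds are uniform in $f$, and the theorem follows. ∎

### B.5. Proof of Theorem 2.2

Let $\mathbf z$ be either standardized vector, and put $w=(1,\mathbf z^T)^T$. Then $\mathbb Eww^T=I$ and $w$ satisfies (2.1). Let $A=\sum_iw_iw_i^T$. The matrix $H_{ij}=w_i^TA^{-1}w_j$ equals the corresponding hat matrix plus $\mathbf 1\mathbf 1^T/n$.

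Chafaï and Tikhomirov [6] show that, for centered isotropic vectors with their strong tail projection property, the extreme sample covariance eigenvalues converge in probability to the Marchenko–Pastur edges. That property follows from (2.1) with $r=4$, which gives $\mathbb P(|\mathsf Pw|^2-k\ge u)\le Ck^2/u^4$ for projections $\mathsf P$ of rank $k$. Multiplying $w$ by an independent sign centers it without changing $A$.

Split the observations into a large fixed number of nearly equal groups. Apply the cited result to the full sample and to the samples with two groups removed. With probability tending to one,

$$cnI\preceq A_{-ij}\preceq A\preceq CnI\quad\text{for all }i,j,$$

where subscripts indicate deleted observations.

The Woodbury formula gives $|H_{ij}|\le|w_i^TA_{-ij}^{-1}w_j|$ for $i\ne j$. It also gives $H_{ii}=a_i/(1+a_i)$, where $a_i=w_i^TA_{-i}^{-1}w_i$. Moreover $|\operatorname{tr}A_{-i}^{-1}-\operatorname{tr}A^{-1}|\le\|A_{-i}^{-1}\|$. Apply (2.1) conditionally, with large $r$, and take a union bound. With probability tending to one,

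$$\max_{i\ne j}|H_{ij}|+\max_i|a_i-\operatorname{tr}A^{-1}|\le n^{-1/2+\delta/2}.$$

The trace of $H$ is fixed, so the coherence is at most $n^\delta$. Also $\hat\Sigma_{xx}\preceq C\operatorname{Cov}(\mathbf x)$. In case (a) we conclude that $\mathbb P(\mathcal G)\to1$, and Theorem 2.1 applies.

In case (b) we use the reverse heat flow of [10]. Standardize $\rho$, let $u=n^{-\delta/2}$, and put

$$\rho_0=\sum_{k<l}\frac{(-u/2)^k}{k!}\rho^{(2k)}.$$

Taylor's formula for the heat semigroup gives $\|\rho_0*N(0,u)-\rho\|_1\le C_lu^l$. The function $\rho_0/\rho-1$ has norm $O(u)$ in every $L^r(\rho)$, so the negative part of $\rho_0$ has mass $O(u^l)$. Let $\rho_1$ be the normalized positive part. For large fixed $l$, the law $\rho_1*N(0,u)$ is within $n^{-4}$ of $\rho$ in total variation.

Hence $X$ coincides, outside probability $n^{-2}$, with an i.i.d. sample that is independent of $Y$ and satisfies Assumption 3 with $\Gamma=u\operatorname{Cov}(\mathbf x)$. The estimates above show that $\mathbb P(\mathcal G)\to1$ for this sample. Theorem 2.1 completes the proof. ∎
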